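# On Lifts to Nonnegative and Metzler Hessenberg Forms: Nearly Linear Order Suffices, Linear Order Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative matrix need not be similar to a nonnegative Hessenberg matrix. We ask how many additional states repair this when the dominant eigenvalue has to be kept. Call $H$ a lift of $A$ if both have the same dominant eigenvalue and $AT=TH$ for a real $T$ of full row rank. We prove that for each $\varepsilon\in(0,1)$ and all large $n$, every nonnegative $n\times n$ matrix has a nonnegative Hessenberg lift of order at most $n^{1+\varepsilon}$, with $O(1/\varepsilon)$ nonzero entries per column. Every Metzler matrix has a Metzler Hessenberg lift of order at most $n\ln n+3n$. Neither bound can be made linear: for all large $n$, some matrices of each kind require order $cn\ln\ln n$. In particular, the question of Grussler and Rantzer on Metzler Hessenberg forms has a negative answer for large $n$, even if the order may grow by any fixed factor.

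## Introduction

Every real square matrix is similar to an upper Hessenberg matrix. Grussler and Rantzer [6] asked whether this reduction can respect nonnegativity, or the Metzler property of having nonnegative off-diagonal entries. They found nonnegative counterexamples in every order $n\ge3$, proved that a Metzler Hessenberg form always exists for $n\le4$, and left $n\ge5$ open. Their aim was a standard form for positive systems.

In positive realization theory, sign constraints are usually met by adding states. Accordingly, we call $H\in\mathbb R^{N\times N}$ a *lift* of $A\in\mathbb R^{n\times n}$ if
$$AT=TH\ \text{ for some }T\in\mathbb R^{n\times N}\text{ of rank }n,\qquad\text{and}\qquad\alpha(H)=\alpha(A),$$
where $\alpha$ is the largest real part of an eigenvalue. For $N=n$ this is similarity. Without the second condition, three states per conjugate pair of eigenvalues would do, but a stable system could become unstable. We study the following question.

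> *How large must a nonnegative Hessenberg lift of a nonnegative matrix be?*

We determine the worst-case order up to a factor $n^{o(1)}$, and do the same for Metzler matrices.

I. For each $\varepsilon\in(0,1)$ and $n\ge n(\varepsilon)$, every nonnegative $n\times n$ matrix has a nonnegative Hessenberg lift of order at most $n^{1+\varepsilon}$, with $O(1/\varepsilon)$ nonzero entries per column (Theorem 2).

II. Every Metzler $n\times n$ matrix has a Metzler Hessenberg lift of order at most $n\ln n+3n$ (Theorem 1).

III. For all large $n$, some nonnegative $n\times n$ matrix has no nonnegative, and even no Metzler, Hessenberg lift of order below $cn\ln\ln n$, where $c>0$ is absolute (Theorem 3).

For a positive system $x(t+1)=Ax(t)+bu(t)$ started at rest, result I gives $x=T\xi$, where $\xi(t+1)=H\xi(t)+e_1u(t)$ is a sparse positive system in controller-Hessenberg form with the same dominant eigenvalue. Result II does the same in continuous time. This $T$ may have negative entries. If $A$ is irreducible and no input vector is prescribed, $T$ can be chosen positive.

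Earlier constructions place one conjugate pair at a time. Karpelevich's theorem [9], in the form given by Ito [8], does so with up to $n$ states per pair. So do the cycles used by Mocanu and Commault [12] in continuous time. This yields order $O(n^2)$. Laffey's constructive version [10] of the Boyle–Handelman theorem [3] produces Hessenberg matrices, but their order depends on the spectrum and not just on $n$. Without additional states, Verbeken and Ginis [14] showed that every nonnegative matrix of order four or five shares its spectrum with a nonnegative Hessenberg matrix. Liu [11] used such matrices to prove that minimal positive realization is complete for the existential theory of the reals.

Result II follows quickly from an inequality for the angles of several eigenvalues. Results I and III are the main contributions. For I, many eigenvalues must share the same states. We show that the closed walks through a single index of $A$ reveal common approximate periods of many eigenvalues. These periods span a space of bounded dimension, which allows a small Hessenberg matrix to imitate a long delay at all these eigenvalues. One feedback row then places them exactly. For III, we build nested cycles that use the same states for repeated oscillatory modes on $\ln\ln n$ scales, which a Hessenberg matrix cannot do.

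## 1 Preliminaries

We write $\chi_X$ for the characteristic polynomial of $X$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the largest modulus of an entry of a vector. The distance from $\theta\in\mathbb R$ to $2\pi\mathbb Z$ is $\langle\theta\rangle$. A matrix is *Hurwitz* if $\alpha(X)<0$. We use the following standard facts [2].

**Proposition 1 (Perron–Frobenius).** *Let $A$ be Metzler.*

1. *$\alpha(A)$ is an eigenvalue. It is the spectral radius if $A\ge0$.*
2. *If $A$ is irreducible, then $\alpha(A)$ is simple and has positive left and right eigenvectors.*
3. *If $A\ge0$ is irreducible and $\alpha(A)=1$, then for some $h$ its eigenvalues of modulus one are the $h$-th roots of unity, each simple.*

A positive diagonal similarity makes the two eigenvectors in item 2 equal. If $A\ge0$, this vector is then a positive eigenvector of $A^{\mathsf T}A$, so $\|A\|=\alpha(A)$. Applying this to the irreducible diagonal blocks shows that every $A\ge0$ has the same characteristic polynomial as some $P\ge0$ with $\|P\|=\alpha(A)$.

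A matrix $H$ is *Hessenberg* if $h_{ij}=0$ for $i>j+1$, and *unreduced* if in addition all $h_{j+1,j}\ne0$. We *join* unreduced matrices by placing them along the diagonal and filling the gaps in the subdiagonal with ones. The result is unreduced, and the characteristic polynomials multiply.

If $H$ is unreduced of order $N$, the vectors $H^ke_1$, $0\le k<N$, form a basis. Hence, whenever $\chi_H(A)b=0$, the rule $TH^ke_1=A^kb$ defines a matrix with
$$AT=TH,\qquad Te_1=b.\tag{1}$$
In particular, suppose $A$ is similar to the direct sum of the companion matrices of $f_1,f_2,\dots$, and $H_i$ is unreduced with $f_i\mid\chi_{H_i}$. Then $H=\operatorname{blkdiag}(H_1,H_2,\dots)$ satisfies $AT=TH$ with $T$ of full row rank.

For $\operatorname{Re}\lambda\le0<\operatorname{Im}\lambda$, put $\delta(\lambda)=\arctan(-\operatorname{Re}\lambda/\operatorname{Im}\lambda)$. Dmitriev and Dynkin [4] bounded a single such angle, and a joint bound on the $k$ smallest ones appears in recent work of Baumann and Linnhoff-Popien [1]. We claim no novelty for the version below. Its proof uses an integral of Eremenko and Fryntov [5] and a comparison due to Horn and Steinberg [7].

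**Proposition 2.** *Let $A$ be Metzler of order $n$ with $\alpha(A)\le0$. Any $k$ eigenvalues with positive imaginary part, counted with multiplicity, satisfy $\sum_{j=1}^k\delta(\lambda_j)\ge\pi k^2/(2n)$.*

*Proof.* By continuity and diagonal similarity, assume that $B=-A$ satisfies $Bu=B^{\mathsf T}u=cu$ with $u>0$ and $c>0$. Choose each row of a matrix from either $B$ or $B^{\mathsf T}$. The result maps $u$ to $cu$, so it is a nonsingular M-matrix and has positive determinant. Thus $Q(z)=\det(B+zB^{\mathsf T})$ has positive coefficients. Likewise, $S=(B+B^{\mathsf T})/2$ is positive definite.

Write $B=S+\mathrm iE$ with $E$ Hermitian. Let $\tan\phi_1\ge\dots\ge\tan\phi_n$ be the eigenvalues of $S^{-1}E$, with $|\phi_j|<\pi/2$. They are symmetric about zero. The zeros of $Q$ are $-e^{2\mathrm i\phi_j}$, with absolute arguments $\vartheta_j=\pi-2|\phi_j|$. For $|y|\le2\pi$,
$$\int_0^1\ln|1-re^{\mathrm iy}|\,\frac{dr}r=-\frac{\pi^2}6+\frac{\pi|y|}2-\frac{y^2}4 .$$
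Therefore, for $0\le x\le\pi$,
$$0\ge\int_0^1\ln\frac{|Q(re^{\mathrm ix})Q(re^{-\mathrm ix})|}{Q(r)^2}\,\frac{dr}r=\pi\sum_{j=1}^n(x-\vartheta_j)_+-\frac{nx^2}2 .$$
Take $x=2\pi k/n$ and keep the first and last $k$ terms. This gives $\sum_{j\le k}(\pi/2-\phi_j)\ge\pi k^2/(2n)$.

Now compress $B$ to a $k$-dimensional invariant subspace with eigenvalues $-\bar\lambda_j$, obtaining $S'+\mathrm iE'$. The eigenvalues of $S'+\mathrm itE'$ stay in the right half-plane for $0\le t\le1$. Following the argument of the determinant shows that $\sum_j(\pi/2-\delta(\lambda_j))$ is the sum of the arctangents of the eigenvalues of $S'^{-1}E'$. By the Courant–Fischer theorem, this is at most $\phi_1+\dots+\phi_k$. ∎

## 2 Nonnegative and Metzler Hessenberg lifts

We begin with Metzler matrices, where one cycle per conjugate pair is already economical.

**Theorem 1.** *Every Metzler $A\in\mathbb R^{n\times n}$ has a Metzler Hessenberg lift of order at most $n\ln n+3n$.*

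*Proof.* Shift so that $\alpha(A)=0$. Let $\delta_1\le\dots\le\delta_p$ be the angles of the eigenvalues in the upper half-plane. They are positive by Proposition 2.

For such an eigenvalue $\lambda$, put $m=\lfloor\pi/\delta(\lambda)\rfloor+1\ge3$, and let $C_m$ be the cyclic permutation matrix in Hessenberg form. Write $\lambda=x+ye^{2\pi\mathrm i/m}$ with $x$ real and $y>0$. Then $xI+yC_m$ has the eigenvalues $\lambda,\bar\lambda$, and its dominant eigenvalue is
$$x+y=\operatorname{Re}\lambda+\operatorname{Im}\lambda\,\tan(\pi/m)<0.$$
Use a $1\times1$ block for each real eigenvalue, and join the blocks belonging to each real elementary divisor. By (1), this gives a lift of order at most $n+\sum_j\pi/\delta_j$.

Put $\hat\delta_j=\pi(2j-1)/(2n)$. By Proposition 2, the partial sums of $\delta_j-\hat\delta_j$ are nonnegative. Convexity and summation by parts give
$$\sum_j\big(1/\hat\delta_j-1/\delta_j\big)\ge\sum_j(\delta_j-\hat\delta_j)/\delta_j^2\ge0.$$
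Hence $\sum_j\pi/\delta_j\le2n\sum_{j\le p}(2j-1)^{-1}\le n(2+\ln n)$. ∎

Separate blocks are too expensive for nonnegative matrices. For example, if $n$ is prime, each conjugate pair of $C_n$ needs $n$ states on its own. They remain useful for the following eigenvalues, where we use polynomials of Ito's type.

**Lemma 1.** *Let $B\ge1$. Suppose $\lambda=0$, or $\lambda=e^{-a+\mathrm i\theta}$ with $a>0$ and $\operatorname{dist}(\theta,\pi\mathbb Z)\le Ba$. Then $\lambda$ is an eigenvalue of an unreduced Hessenberg $H\ge0$ of order $O(B)$, with $\alpha(H)<1$ and at most three nonzero entries per column.*

*Proof.* Assume $\lambda\ne0$. There is a positive integer $q\le8$ with $\phi:=\langle q\theta\rangle\le\min(\pi/4,2Ba)$. Indeed, take $q=2$ if $\operatorname{dist}(\theta,\pi\mathbb Z)\le\pi/8$, and use Dirichlet's approximation theorem otherwise.

Let $m=\lceil4\pi B\rceil$, and let $\beta$ be the least multiple of $2\pi/m$ exceeding $\phi$. Then $e^{-qa+\mathrm i\phi}=x+ye^{\mathrm i\beta}$ with $x,y\ge0$ and
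$$x+y=e^{-qa}\frac{\cos(\phi-\beta/2)}{\cos(\beta/2)}\le e^{-a}\Big(1+\frac{2\pi\phi}m\Big)\le e^{-a}(1+a)<1.$$
So $\lambda$ is a root of $(z^q-x)^m-y^m$, whose roots all lie in the open unit disc. To realize this polynomial, join $m$ companion matrices of $z^q-x$ and put $y^m$ in the upper right corner. ∎

For the other eigenvalues we use a probabilistic description. A *chain* with $N$ states is a Markov chain that starts in state $1$ and moves from each state $u$ to a state in $\{1,\dots,u+1\}$. The move to $u+1$ has positive probability, and $N+1$ is the exit. Its transition matrix on $\{1,\dots,N\}$, acting on columns, is unreduced Hessenberg. Its *gain* is $g(t)=\mathbb E\,t^Y$, where $Y$ is the number of steps until exit. We allow the empty chain, with gain $1$.

Chains are closed under two operations.

- *Series connection* multiplies the gains.
- *Feedback* starts from a series connection with gain $D$, whose initial segments have gains $D_i$. Fix a probability vector $(p_i)$ and $y\ge0$. Let each round return to state $1$ after the $i$-th segment with probability $p_iy/(1+y)$, and exit after the last segment with probability $1/(1+y)$. The new gain is
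$$\frac{D}{1-y(\nu-1)},\qquad\nu=\sum_ip_iD_i.\tag{2}$$
It is finite at $t>1$ if $D(t)<\infty$ and $y(\nu(t)-1)<1$. Feedback adds no states, and at most one entry to each column.

The next lemma shows that a chain which merely amplifies some separated modes can be made to have them as exact eigenvalues.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $0<a\le1$ and $e^{-2a}\le|\lambda_j|<1$ for $j=1,\dots,k$. Assume that the arguments of the $2k+1$ numbers $1,\lambda_j,\bar\lambda_j$ are at least $C_0a\ln(2k)$ apart modulo $2\pi$. Suppose a chain with $N$ states satisfies*
$$g(e^{2a})\le100,\qquad|g(1/\lambda_j)|\ge2\quad(1\le j\le k).$$
*Then adding nonnegative entries to the first row of a series connection of $O(\ln(2k))$ copies gives a matrix with spectral radius below one and eigenvalues $\lambda_1,\dots,\lambda_k$.*

*Proof.* Set $\lambda_0=1$, $\lambda_{-j}=\bar\lambda_j$ and $\Lambda=\operatorname{diag}(\lambda_{-k},\dots,\lambda_k)$. Let $H$ be the transition matrix, and put
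$$x(t)=\sum_{i\ge0}t^{i+1}H^ie_1,\qquad\text{so that}\qquad x(t)/t=e_1+Hx(t).$$
Write $o_u=x_u(1)$, and let $f_u$ be the vector with entries $x_u(1/\lambda_j)/o_u$, $-k\le j\le k$. Every state is visited, and $x_u(t)/o_u$ is the generating function of the time of the last visit to $u$. Hence $\|f_u\|_\infty\le100$, and $f_N$ has entries $g(1/\lambda_j)$. Also $\sum_uo_u=\mathbb EY=O(1/a)$ by Jensen's inequality.

Let $\Gamma=\sum_uo_uf_uf_u^*$. The equation for $x$ gives
$$o_u\Lambda f_u=(e_1)_u\mathbf 1+\sum_{v}h_{uv}o_vf_v,$$
where the coefficients on the right sum to $o_u$. Apply the matrix convexity of $f\mapsto ff^*$ and sum over $u$. Since the total flow to the exit is one, we get
$$\Gamma-\Lambda\Gamma\Lambda^*+\mathbf 1\mathbf 1^*\succeq f_Nf_N^*.\tag{3}$$

The diagonal of (3) gives $\Gamma_{jj}\ge3/(4a)$ for $j\ne0$. Since $\Gamma_{jj}\le100^2\Gamma_{00}=O(1/a)$, all diagonal entries of $\Gamma$ are of order $1/a$. The left side of (3) is positive semidefinite with bounded diagonal, so all its entries are bounded. Thus
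$$|\Gamma_{ij}|=O\big(1/|1-\lambda_i\bar\lambda_j|\big)\qquad(i\ne j).$$
By separation, the off-diagonal entries in each column of $\Gamma$ have absolute sum $O(1/(C_0a))$.

Choose $m=\lceil\log_2(2kC_0)\rceil$. Define $y_0=1/2$ and $y_j=g(1/\lambda_j)^{-m}$ for $j\ne0$. For large $C_0$, the Neumann series shows that $\Gamma^{-1}y$ is within $O(a/C_0)$, in the $\ell^1$ norm, of the vector whose only nonzero entry is $1/(2\Gamma_{00})$ at index $0$. Therefore
$$\kappa_u:=\operatorname{Re}(f_u^*\Gamma^{-1}y)>0\quad\text{for all }u.$$
Moreover, $\sum_u\kappa_uo_uf_u=y$. This holds before taking real parts, and the system of equations is invariant under conjugation.

Connect $m+1$ copies in series, and let $\tilde x(t)$ be the corresponding vector. Add $\kappa_u$ to the first row, in the column of state $u$ of the last copy. The resulting irreducible matrix $H'$ satisfies
$$H'\tilde x(t)=\tilde x(t)/t+\Big(g(t)^m\sum_u\kappa_ux_u(t)-1\Big)e_1 .$$
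At $t=1/\lambda_j$, $j\ne0$, the bracket vanishes and $\tilde x(t)\ne0$. At $t=1$ it equals $-1/2$, and $\tilde x(1)>0$. Both claims follow. ∎

A pure delay of $\lceil1/a\rceil$ steps has the required gain, but far too many states. We now compress it.

Fix $a\in(0,1]$ and a finite set $Z\subset\mathbb C$ that contains $2a$ and has all real parts in $[a,2a]$. A chain *imitates* an integer $\ell\ge0$ with error $\eta$ if $g(e^{2a})<\infty$ and
$$g(e^z)=\exp(\ell z+\epsilon_z),\qquad|\epsilon_z|\le\eta a\ell\quad(z\in Z).$$
Series connection adds the integers and preserves $\eta$.

Let $\mathcal L$ be the group of all $\xi\in\mathbb C^Z$ for which some integer $\ell$ satisfies $\xi_{2a}=2a\ell$ and $e^{\xi_z}=e^{\ell z}$ for all $z\in Z$. The *length* $\ell(\xi)=\xi_{2a}/(2a)$ extends linearly to the real span of $\mathcal L$. Given $M$, call $\xi\in\mathcal L$ a *near-period* if
$$\ell(\xi)\ge1\qquad\text{and}\qquad\|\xi\|_\infty^2\le Ma\,\ell(\xi).$$

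**Lemma 3.** *For each $d$ there is an $M_0$ such that the following holds for all integers $M\ge M_0$ and $\tau\ge1$ with $Ma\tau\le1$. Let $\xi_1,\dots,\xi_p$ be near-periods of lengths $\ell_1\le\dots\le\ell_p\le\tau$, whose real span has dimension at most $d$. Put $\ell_0=1$ and $\ell_{p+1}=\tau$. Let $\Pi$ be the largest product of at most $d+1$ of the ratios $\ell_{i+1}/\ell_i$, $0\le i\le p$.*

*Then every integer in $[0,\tau]$ is imitated with error $1/10$ by a chain with at most $2^{d+1}M^{6d}\,\Pi$ states and at most $d$ nested feedback operations.*

*Proof.* Implied constants depend only on $d$. Let $\mathcal P(s,N,\eta)$ mean that all integers in $[0,s]$ can be imitated with error $\eta$ and at most $N$ states. Clearly $\mathcal P(1,1,0)$ holds. Series connection gives
$$\mathcal P(s,N,\eta)\ \Rightarrow\ \mathcal P(s',2Ns'/s,\eta)\qquad(s'\ge s).\tag{4}$$

Suppose a near-period $\xi$ of length $s'\le\tau$ lies in the real span of at most $d$ independent near-periods of length at most $s$. We claim that, for $\eta\le1$ and $\eta'=\eta+1/M$,
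$$\mathcal P(s,N,\eta)\ \Rightarrow\ \mathcal P\big(s',M^6N,O(\eta')\big).\tag{5}$$

The independent near-periods generate a lattice in $\mathcal L$. Each point of their span is a convex combination of the corners of a lattice cell. Its difference $\Delta$ from any of these corners satisfies
$$|\ell(\Delta)|\le ds,\qquad\|\Delta\|_\infty\le d\sqrt{Mas}.$$

Let $x\le s'$ be the integer to be imitated. If $x\le M^6s$, series connection suffices. Otherwise, let $\xi^*$ be a corner of a cell containing $(x-M^5s)\xi/s'$, and let $L=\ell(\xi^*)$. Then
$$L=x-M^5s+O(s)\ge x/2,\qquad\|\xi^*\|_\infty=O(\sqrt{MaL}).$$
Put $U=M^2s$ and $\zeta=U\xi^*/L$. Write $\zeta=\sum_ip_i(\zeta+\Delta_i)$ as a convex combination of corners. Their lengths $u_i$ are integers in $[U/2,2U]$.

Sort the $u_i$ and imitate their successive differences. This gives a series connection with $O(M^2N)$ states whose initial segments imitate the $u_i$. Because $\sum_ip_i\Delta_i=0$, the function $\nu$ in (2) satisfies
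$$\nu(e^z)=e^{\zeta_z}\big(1+O(\eta aU+Mas)\big)=1+\zeta_z+O(\eta'aU).$$
Here we used $Mas=aU/M$ and $\|\zeta\|_\infty^2=O(MaU^2/L)=O(aU/M)$.

Apply feedback with $y=L/(M^2U)$. Then
$$y(\nu(e^z)-1)=M^{-2}\big(\xi^*_z+O(\eta'aL)\big),$$
which has modulus at most $1/2$. In particular, the gain is finite at $e^{2a}$. Furthermore,
$$\big(1-y(\nu(e^z)-1)\big)^{-M^2}=\exp\big(\xi_z^*+O(\eta'aL+M^{-2}\|\xi^*\|_\infty^2)\big)=\exp\big(Lz+O(\eta'aL)\big).$$
So $M^2$ copies in series imitate $L+M^2\max_iu_i$ with error $O(\eta')$. The remainder up to $x$ lies in $[0,2M^5s]$ and is supplied by series connection. The total is $O(M^5N)\le M^6N$ states, which proves (5).

Now go through $\xi_1,\dots,\xi_p$ in order. When $\xi_i$ enlarges the span, pass from $\ell_{i-1}$ to $\ell_i$ by (4). Then use (5) once, to reach the last vector before the next enlargement. Finish by passing from $\ell_p$ to $\tau$ by (4). This uses (4) at most $d+1$ times and (5) at most $d$ times, and the final error is $O(1/M)$. ∎

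Next we extract near-periods from a given matrix. Let $P\ge0$ have order $n$ and $\|P\|\le1$. Let $u_1,\dots,u_n$ be an orthonormal Schur basis, with corresponding eigenvalues $\lambda_1,\dots,\lambda_n$. Thus $u_j^*\phi(P)u_j=\phi(\lambda_j)$ for every rational $\phi$ without poles in the spectrum. Put $w_{vj}=|(u_j)_v|^2$.

For $|\omega|=1$, $s\ge1$ and $r=1-1/s$, define
$$W(\omega,s)=\tfrac1s(I-r\bar\omega P)^{-1}=\big(I+(s-1)(I-\bar\omega P)\big)^{-1},$$
$$\mu_v(s)=W(1,s)_{vv},\qquad\gamma_v(\omega,s)=|W(\omega,s)_{vv}|/\mu_v(s)\le1.$$
Splitting closed walks at their returns to $v$ gives
$$G_v(z):=\big[(I-zP)^{-1}\big]_{vv}=\frac1{1-\sum_{\ell\ge1}f_\ell z^\ell}=\exp\sum_{\ell\ge1}c_\ell z^\ell\qquad(|z|<1).$$
The coefficients $f_\ell,c_\ell$ depend on $v$, are nonnegative, and satisfy $\sum f_\ell\le1$. In renewal theory, $(c_\ell)$ is known as the harmonic renewal measure. In particular,
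$$-\ln\gamma_v(e^{\mathrm i\theta},s)=\sum_\ell c_\ell r^\ell(1-\cos\ell\theta).\tag{6}$$

**Lemma 4.** *With absolute implied constants, the following hold.*

1. *The function $\mu_v$ is nonincreasing and $\mu_v(1)=1$. Moreover, $\sum_{s\le\ell\le2s}c_\ell=O(1)$ and $\ln(s\mu_v(s))=\sum_{\ell\le s}c_\ell+O(1)$.*
2. *If $\lambda_j=e^{-a_j+\mathrm i\theta_j}$, then $\sum_vw_{vj}\big(1-\gamma_v(e^{\mathrm i\theta_j},s)^2\big)\le2sa_j$.*
3. *Let $X=W(\omega,s)$, or $X=W(\omega,s)-W(\omega,s')$ with $s<s'$. Then*
$$\|u_j-Xu_j\|^2\le1-\operatorname{Re}(u_j^*Xu_j),\qquad\sum_j|(Xu_j)_v|^2\le\operatorname{Re}X_{vv}.$$

*Proof.* 1. The function
$$\frac1{\mu_v(s)}=\frac{1-\sum_\ell f_\ell}{1-r}+\sum_\ell f_\ell(1+r+\dots+r^{\ell-1})$$
is nondecreasing in $r$. It follows that $G_v(t)\le2G_v(t^2)$ for $0\le t<1$, that is, $\sum_\ell c_\ell(t^\ell-t^{2\ell})\le\ln2$. Taking $t=e^{-1/s}$ bounds the sum over $[s,2s]$. Summation over dyadic intervals then bounds both $\sum_{\ell\le s}c_\ell(1-r^\ell)$ and $\sum_{\ell>s}c_\ell r^\ell$.

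2. Split walks starting from $v$ at their last visit to $v$. Each entry in row $v$ of $(I-zP)^{-1}$ is then $G_v(z)$ times a series with nonnegative coefficients. Hence $|W(\omega,s)_{vu}|\le\gamma_v(\omega,s)W(1,s)_{vu}$. Take $\omega=e^{\mathrm i\theta_j}$. Since $\|W(1,s)\|\le1$, the Cauchy–Schwarz inequality gives
$$\frac1{1+(s-1)(1-|\lambda_j|)}=u_j^*W(\omega,s)u_j\le\Big(\sum_vw_{vj}\gamma_v(\omega,s)^2\Big)^{1/2}.$$
The square of the left side is at least $1-2sa_j$.

3. Write $X=\phi(P)$ and $m=1-\bar\omega z$. In the two cases, $1/\phi(z)$ equals
$$1+(s-1)m\qquad\text{or}\qquad\frac{m^{-1}+s+s'-2+(s-1)(s'-1)m}{s'-s}.$$
Both have real part at least one for $|z|<1$, so $|2\phi-1|\le1$ on the closed unit disc. By von Neumann's inequality [15], a rational function bounded by one on that disc maps contractions to contractions. Thus $\|2X-I\|\le1$. Equivalently, both $X^*X$ and $XX^*$ are dominated by $(X+X^*)/2$, which gives the two inequalities. ∎

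Fix $\varepsilon\in(0,1)$, and set
$$K=\lceil n^{\varepsilon/5}\rceil,\qquad d=\lceil88/\varepsilon\rceil.$$
Call $\lambda_j=e^{-a_j+\mathrm i\theta_j}$ *weakly damped* if $a_j>0$ and $K^3a_j<\theta_j<\pi-K^3a_j$. The following proposition is the central step. From any collection of such eigenvalues, it places some at nearly the average cost that $P$ itself pays.

**Proposition 3.** *Let $n$ be sufficiently large in terms of $\varepsilon$, and let $J$ be a nonempty set of indices of weakly damped eigenvalues of $P$. Then, for some $k\ge1$, there is an unreduced Hessenberg $H\ge0$ of order at most $8K^4nk/|J|$ that has $k$ distinct eigenvalues from $\{\lambda_j:j\in J\}$. It satisfies $\alpha(H)<1$ and has at most $d+2$ nonzero entries per column.*

*Proof.* Implied constants may depend on $\varepsilon$.

*Step 1: choosing an index $v$.* The *scale* of $j\in J$ is the power of two $a$ with $a\le a_j<2a$. Put $\tau_a=\lfloor1/(K^2a)\rfloor\ge1$. Divide the indices of scale $a$ into *boxes* according to the value of $b=\lfloor\theta_j/(Ka)\rfloor$. Call a power of two $s\in[2,\tau_a]$ *tested* if $s\le n^8$ or $s\ge\tau_an^{-8}$. Each scale has $O(\ln n)$ tested values.

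Call $(v,j)$ *good* if all of the following hold:

- (a) $w_{vj}\ge1/(10n)$.
- (b) $|(Xu_j)_v|^2\ge w_{vj}/4$, where $X=W(e^{\mathrm ibKa},\tau_a)$.
- (c) $1-\gamma_v(e^{\mathrm i\theta_j},s)^2\le as\ln^2n$ for every tested $s$.

For fixed $j$, the weights $w_{vj}$ sum to one. Condition (a) fails on weight at most $1/10$. Since $u_j^*Xu_j=1+O(1/K)$, Lemma 4.3 shows that (b) fails on weight $O(1/K)$. By Lemma 4.2 and Markov's inequality, (c) fails on weight $O(1/\ln n)$. Hence there is a $v$ with
$$\sum_{j\in J:\ (v,j)\text{ good}}w_{vj}\ge\frac{|J|}{2n}.\tag{7}$$

Fix this $v$, write $\mu=\mu_v$, and discard all $j$ for which $(v,j)$ is not good. From now on, consider only scales that still occur. Let $\beta(a)$ be the largest total weight of a box of scale $a$. By (a), (b) and Lemma 4.3,
$$1/(10n)\le\beta(a)\le4\mu(\tau_a).\tag{8}$$

*Step 2: very small scales.* Call $a$ *tiny* if $a\le n^{-8}$. If a tiny scale occurs, (8) gives $\mu(n^2)\ge1/(40n)$. By Lemma 4.1, some $q\le n^2$ then has $c_q\ge n^{-2}$. Fix one such $q$ for all tiny scales.

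Let $j$ have tiny scale $a$, and put $\phi=\langle q\theta_j\rangle$. Use (a), (6) and Lemma 4.2 with $s=2q$. They give $\phi^2=O(an^5)$, so $n\phi\le1/2$. Proposition 2, applied to $P^q-I$ with $k=1$, yields
$$\phi/2\le|\operatorname{Im}\lambda_j^q|\le n(1-\operatorname{Re}\lambda_j^q)\le n(2qa+\phi^2/2).$$
Consequently,
$$\langle q\theta_j\rangle\le8nqa.\tag{9}$$

*Step 3: summing over scales.* We claim that
$$\sum_a\beta(a)/\mu(\tau_a)\le K.\tag{10}$$
By (8), each term is at most four. Only $O(\ln n)$ scales are not tiny.

Consider a heaviest box of a tiny scale $a$. By (9), there is one $q$-th root of unity $\omega$ such that all its members satisfy $a/2\le|1-\bar\omega\lambda_j|\le10na$. Put
$$s_1=n^{-3}/a,\qquad s_2=n^3/a,\qquad X=W(\omega,s_1)-W(\omega,s_2).$$
For these members, $u_j^*Xu_j=1+O(n^{-2})$. By (a) and Lemma 4.3 we get $|(Xu_j)_v|^2\ge w_{vj}/4$, and hence
$$\beta(a)\le4\operatorname{Re}X_{vv}.\tag{11}$$

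Let $h$ be the order of $\omega$, and put $y_h(s)=s\sum_{h\nmid\ell}f_\ell(1-1/s)^\ell$. The number
$$\frac1{W(\omega,s)_{vv}}-\frac1{\mu(s)}=s\sum_\ell f_\ell(1-1/s)^\ell(1-\bar\omega^\ell)$$
has modulus at most $2y_h(s)$ and real part at least $n^{-4}y_h(s)$. Thus
$$|W(\omega,s)_{vv}-\mu(s)|\le2y_h(s),\qquad y_h(s)\,|W(\omega,s)_{vv}|\le n^4.$$
The second bound excludes $y_h(s_1)\ge n^6$, which would contradict (8) and (11).

Since $y_h(s)/s$ is nondecreasing, for each $h$ only $O(\ln n)$ scales can satisfy both $y_h(s_1)<n^6$ and $y_h(s_2)>n^{-2}$. As $q$ has $n^{o(1)}$ divisors, these scales contribute $n^{o(1)}$ to (10).

For each remaining scale we have $y_h(s_1)\le y_h(s_2)\le n^{-2}$. Then (8) and (11) give $\beta(a)\le8(\mu(s_1)-\mu(s_2))$. With $\mu^+=\max(\mu,n^{-2})$, it follows that
$$\beta(a)/\mu(\tau_a)=O\big(\ln\mu^+(s_1)-\ln\mu^+(s_2)\big).$$
To see this, note that $s_1\le\tau_a\le s_2$. Use the last bound on $\beta(a)$ when $\mu(s_2)\ge\mu(s_1)/2$, and use (8) otherwise. Each $s$ lies in $O(\ln n)$ of the intervals $[s_1,s_2]$, and $\ln\mu^+$ has total variation at most $2\ln n$. These scales therefore contribute $O(\ln^2n)$, which proves (10).

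By (7) and (10), there is a scale $a$ whose number $k_0$ of occupied boxes satisfies
$$k_0\,\mu(\tau_a)\ge|J|/(2nK).\tag{12}$$
Fix this scale and write $\tau=\tau_a$. Select one index from every second occupied box, obtaining at least $k_0/2$ indices. Their angles, the negatives of these angles, and $0$ are mutually at least $Ka$ apart modulo $2\pi$.

*Step 4: common near-periods.* Put $M=\lceil\ln^5n\rceil$. For every tested $s$ with $\sum_{s/2\le\ell<s}c_\ell\ge1/\ln n$, sample one $\ell\in[s/2,s)$ with probability proportional to $c_\ell$. For a selected $j$, condition (c) and (6) give
$$\mathbb E\,\langle\ell\theta_j\rangle^2=O(as\ln^3n).$$
With probability $1-O(1/\ln n)$, therefore, all samples satisfy $\langle\ell\theta_j\rangle^2\le Ma\ell/2$. Fix an outcome for which this holds for at least half of the selected indices, and retain those. Their number is $k\ge k_0/4$.

Let $Z$ consist of $2a$ and the numbers $a_j-\mathrm i\theta_j$ for the retained $j$. Each sample is the length of a near-period. If $a$ is tiny, (9) also provides $\xi^\circ\in\mathcal L$ of length $q$ with $\|\xi^\circ\|_\infty\le10nqa$. In that case, add to the list all $2^i\xi^\circ$, $i\ge0$, of length at most $\tau n^{-2}$. They too are near-periods.

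We bound the dimension $d'$ of the span by a counting argument familiar from the theory of Bohr sets [13]. Choose a basis from the list, including $\xi^\circ$ if $a$ is tiny. Each basis vector has norm at most $\sqrt M/K$, and $d'=O(\ln n)$. Distinct elements of $\mathcal L$ with norm at most two have distinct lengths, since otherwise some coordinate would differ by at least $2\pi$. Let $R=\lfloor\sqrt K\rfloor\ge n^{\varepsilon/11}$.

- If $a$ is not tiny, form all combinations with integer coefficients in $[0,R)$. They have norm at most one, hence length in $[0,1/(2a)]$. So $R^{d'}\le n^8$.
- If $a$ is tiny, let the coefficient of $\xi^\circ$ range instead over the integers in $[0,1/(10n^3a)]$. The combinations have norm at most two, hence length in $[0,1/a]$. So $R^{d'-1}\le20n^3$.

In both cases $d'\le d$.

*Step 5: constructing $H$.* Order the lengths as in Lemma 3. If some power of two $s\in[2,\tau]$ is untested, then $a$ is tiny and $[s/2,s)$ contains a length $2^iq$ from the list. Hence every dyadic interval lying strictly between consecutive lengths is tested and has $c$-mass below $1/\ln n$. By Lemma 4.1,
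$$\sum_{\ell_i<\ell\le\ell_{i+1}}c_\ell=O(1),\qquad\text{and so}\qquad\frac{\ell_{i+1}}{\ell_i}=O\Big(\frac{\mu(\ell_i)}{\mu(\ell_{i+1})}\Big).$$
Since $\mu$ is nonincreasing, this gives $\Pi=O(1/\mu(\tau))$.

Connect $O(K^2)$ chains from Lemma 3 in series to imitate $\lceil1/a\rceil$ with error $1/10$. The gain satisfies $g(e^{2a})\le e^{4.2}<100$, and $|g(1/\lambda_j)|\ge e^{0.9}>2$ for all retained $j$. Lemma 2 now gives $H$, of order
$$O\big(K^2M^{6d}\ln n/\mu(\tau)\big)\le K^3/\mu(\tau)\le8K^4nk/|J|,$$
where the last step uses (12). Each column has at most one subdiagonal entry, $d$ entries from feedback, and one entry from Lemma 2. ∎

The usual greedy argument for set covering now yields the main result.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ and all $n\ge n(\varepsilon)$, every $A\in\mathbb R^{n\times n}_{\ge0}$ has a nonnegative Hessenberg lift of order at most $n^{1+\varepsilon}$ with at most $\lceil88/\varepsilon\rceil+2$ nonzero entries per column.*

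*Proof.* If $\alpha(A)=0$, take the Jordan form. Otherwise scale so that $\alpha(A)=1$, and choose $P\ge0$ with $\|P\|=1$ and $\chi_P=\chi_A$. Let $f_1,f_2,\dots$ be the invariant factors of $A$, ordered so that $f_{i+1}\mid f_i$. Then $f_i^{\,i}\mid\chi_A$. By (1), it suffices to cover the roots of each $f_i$, with multiplicity, by unreduced blocks of spectral radius at most one, and to join these blocks. There are three kinds of roots.

First, suppose $r$ weakly damped roots of $f_i$ remain uncovered. Let $J$ consist of $ir$ indices, representing each of these roots $i$ times. Proposition 3 covers $k$ of the roots, and their conjugates, with at most $8K^4nk/(ir)$ states. Repeating this until none remain costs at most $8K^4(n/i)(1+\ln n)$ states.

Second, consider the roots of modulus one. Let $m_h$ be the number of irreducible diagonal blocks of $A$ with spectral radius one and period divisible by $h$. By Proposition 1, each primitive $h$-th root of unity has multiplicity at most $\lfloor m_h/i\rfloor$ in $f_i$. Use that many copies of $C_h$. The divisors of a period $p\le n$ sum to at most $p(1+\ln n)$, and the periods sum to at most $n$. So this costs at most $(n/i)(1+\ln n)$ states.

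Third, Lemma 1 covers each other root with $O(K^3)$ states.

Summing over $i$ gives order $O(K^4n\ln^2n)\le n^{1+\varepsilon}$. ∎

**Corollary 1.** *In the setting of Theorem 1 or 2, the following hold.*

1. *For every $b\in\mathbb R^n$ there is an unreduced Metzler, respectively nonnegative, Hessenberg $H$ within the stated bounds, and a real $T$, with $\alpha(H)=\alpha(A)$, $AT=TH$ and $Te_1=b$.*
2. *If $A$ is irreducible, the lift can be chosen with $T>0$, provided the stated bounds are raised by one.*

*Proof.* For item 1, join all blocks used in the construction and apply (1).

For item 2, put $\alpha=\alpha(A)$. The matrix $A$ is similar to $\operatorname{blkdiag}(\alpha C_h,B)$. In the Metzler case, $h=1$ and $\alpha(B)<\alpha$. In the nonnegative case, $h$ is the period and $B$ has spectral radius below $\alpha$. Since $\chi_B\mid\chi_A$, the constructions apply to $B$ and give a matrix $H_B$ with $\alpha(H_B)<\alpha$.

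Put $H_0=\operatorname{blkdiag}(\alpha C_h,H_B)$. Then $AT_0=T_0H_0$ with $T_0$ of full row rank, and $w^{\mathsf T}H_0\le\alpha w^{\mathsf T}$ for some $w>0$. Let $Au=\alpha u$ with $u>0$. For small $\eta>0$, take
$$T=\begin{pmatrix}u&uw^{\mathsf T}+\eta T_0\end{pmatrix},\qquad H=\begin{pmatrix}\alpha&w^{\mathsf T}(\alpha I-H_0)\\0&H_0\end{pmatrix}.\qquad∎$$

We turn to the lower bound. The example consists of nested cycles, each entered through a distribution that does not excite its higher harmonics. These harmonics then survive at all later levels.

**Lemma 5.** *Let $n_0$ be a sufficiently large integer and $n_i=n_0^{3^i}$. For each $s$ there is a Hurwitz Metzler matrix $A_s$ of order $n_s$ with the following property. For every $0\le i<s$, it has a set $\Lambda_i$ of at least $n_i^2/25$ distinct eigenvalues in the upper half-plane, each with $\delta(\lambda)\le16/n_i$ and geometric multiplicity at least $n_s/n_{i+1}$.*

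*Proof.* Implied constants are absolute. We construct Metzler matrices $A_i$, columns $b_i\ge0$ and rows $c_i\ge0$ such that:

- $A_i$ is Hurwitz and has no eigenvalue in $|z|\le1$.
- On that disc, $g_i(z):=c_i(zI-A_i)^{-1}b_i=e^{-\psi_i(z)}$, where $\psi_i$ is analytic and $|\psi_i(z)-z|\le v_i|z|^2$ with $v_i\le2/n_i$.

Start with the bidiagonal realization of $g_0(z)=(1+z/n_0)^{-n_0}$, for which $v_0=1/n_0$.

*The next level.* Put
$$m=n_i,\quad\ell=m^2,\quad w=\ell^{-2},\quad\rho=w^{-1/\ell},\quad x_0=\ell-m,\quad q=\lceil\ell/200\rceil.$$
Define a probability vector on $\{1,\dots,\ell\}$ by means of a Jackson kernel:
$$p_x\ \propto\ \rho^{\,x_0-x}\,\Phi(x-x_0),\qquad\Phi(y)=\Big|\frac1q\sum_{k=0}^{q-1}e^{2\pi\mathrm iky/\ell}\Big|^{12}.$$
We have $\Phi(0)=1$ and $\Phi(y)=O(\operatorname{dist}(y,\ell\mathbb Z)^{-12})$. For $|x-x_0|\le m$, the factor $\rho^{x_0-x}$ is bounded. For the other $x$ it is at most $\ell^2$, while $\Phi(x-x_0)=O(\ell^{-6})$. Hence $\sum_xp_x(x-x_0)^2=O(1)$.

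Let $Y=x+\ell k$, where $x$ has law $p$ and, independently, $k\ge0$ has probability $(1-w)w^k$. Since $w\ell^2=1$,
$$L:=\mathbb EY=\ell-m+O(1),\qquad\mathbb E\big[(Y-L)^2e^{2|Y-L|/L}\big]=O(1).$$
Taylor's formula therefore gives
$$\mathbb E\,e^{-\zeta Y/L}=e^{-\zeta}\big(1+O(|\zeta|^2/\ell^2)\big)\qquad(|\zeta|\le2).\tag{13}$$

Define $R\in\mathbb R^{\ell\times\ell}$ by $Re_1=we_\ell$ and $Re_x=e_{x-1}$ for $x>1$. Set
$$A_{i+1}=L\,(I\otimes A_i+R\otimes b_ic_i),\qquad b_{i+1}=L\,p\otimes b_i,\qquad c_{i+1}=(1-w)\,e_1^{\mathsf T}\otimes c_i.$$
Then $g_{i+1}(z)=\mathbb E\,g_i(z/L)^Y$, and
$$\det(zI-A_{i+1}/L)=\chi_{A_i}(z)^\ell\,\big(1-wg_i(z)^\ell\big).$$
For $\operatorname{Re}z\ge0$ we have $|g_i(z)|\le g_i(0)=1$. For $|z|\le1/L$ we have $|g_i(z)|^\ell\le e^4<1/w$. So the first property persists.

Applying (13) with $\zeta=L\psi_i(z/L)$ shows that we may take $v_{i+1}=v_i/L+O(\ell^{-2})$. Thus
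$$n_{i+1}v_{i+1}\le n_iv_i\big(1+O(1/n_i)\big)+O(1/n_i).$$
For large $n_0$ this keeps $n_iv_i\le2$ at all levels, so the second property persists as well.

*The eigenvalues.* Let $j$ be an integer in $[\ell/20,\ell/10]$. By Rouché's theorem, the equation $\psi_i(\lambda)=-\ln\rho+2\pi\mathrm ij/\ell$ has a solution $\lambda$ within distance $3/m$ of its right side. These solutions are distinct, and satisfy $|\operatorname{Re}\lambda|\le4/m$ and $\operatorname{Im}\lambda\ge1/4$.

Put $t=g_i(\lambda)=\rho e^{-2\pi\mathrm ij/\ell}$ and $\eta=(t,t^2,\dots,t^\ell)$. Then $\eta R=t^{-1}\eta$. Also $\eta p=0$, because $\Phi$ is a trigonometric polynomial of degree $6(q-1)<\ell/20$. Consequently, the nonzero row vector $y=\eta\otimes c_i(\lambda I-A_i)^{-1}$ satisfies
$$yA_{i+1}=L\lambda\,y,\qquad yb_{i+1}=0,$$
and $\delta(L\lambda)\le16/m$.

At the next level, every vector $e_x^{\mathsf T}\otimes y$ is again a left eigenvector that annihilates the input vector. Its eigenvalue is only rescaled by a positive factor. Iterating gives geometric multiplicity at least $n_s/n_{i+1}$ in $A_s$. ∎

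**Theorem 3.** *There is a $c>0$ such that, for all large $n$, some $A\in\mathbb R^{n\times n}_{\ge0}$ has no Metzler Hessenberg lift of order less than $cn\ln\ln n$.*

*Proof.* Metzler lifts are preserved by adding a multiple of the identity to both matrices. It therefore suffices to find a Metzler example. Let $s$ be maximal with $n_s\le n$, so that $s=\log_3\ln n-O(1)$. Let $A$ be the direct sum of $\lfloor n/n_s\rfloor$ copies of $A_s$ and a block $-I$. Each element of $\Lambda_i$ has geometric multiplicity at least $n/(2n_{i+1})$ in $A$.

Let $H$ be a Metzler Hessenberg lift of order $N$. We may assume $N\le ns$. The map $y\mapsto yT$ is injective, so the same multiplicity bounds hold for $H$.

Cut $H$ at its zero subdiagonal entries. This gives a block triangular matrix with unreduced Hurwitz diagonal blocks, of orders $N_b$. Every eigenvalue of an unreduced block has geometric multiplicity one in that block. Each element of $\Lambda_i$ must therefore occur in at least $n/(2n_{i+1})$ blocks.

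Fix $i$ with $s/2\le i<s$, and let $k_b$ be the number of elements of $\Lambda_i$ that occur in block $b$. Proposition 2 gives $16k_b/n_i\ge\pi k_b^2/(2N_b)$, so
$$N_b\ge n_ik_b/11.$$
At most $ns/n_{i+2}\le n/(4n_{i+1})$ blocks have order $n_{i+2}$ or more. The other blocks thus satisfy $\sum_bk_b\ge|\Lambda_i|\,n/(4n_{i+1})$. Those among them with $k_b\ge1$ have orders in $[n_{i-1},n_{i+2})$, and their total order is at least
$$\frac{n_i}{11}\cdot\frac{n_i^2}{25}\cdot\frac n{4n_{i+1}}=\frac n{1100}.$$
Each block is counted for at most three values of $i$. Hence $N\ge\lfloor s/2\rfloor\,n/3300$. ∎

## 3 Concluding remarks

Once additional states are admitted, nonnegative and Metzler matrices have sparse Hessenberg forms with the same dominant eigenvalue. In the worst case their order is $n^{1+o(1)}$, and it is not $O(n)$.

The construction also gives a necessary condition for the nonnegative inverse eigenvalue problem. Let $n\ge n(\varepsilon)$, and let $\lambda$ have algebraic multiplicity $m$ in a nonnegative $n\times n$ matrix of spectral radius one. By Propositions 1 and 3 and Lemma 1, $\lambda$ is then an eigenvalue of a nonnegative matrix of order at most $n^{1+\varepsilon}/m$ and spectral radius at most one.

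Three questions remain. The first is the exact overhead factor, which for Metzler matrices lies between $c\ln\ln n$ and $\ln n+3$. The second is whether a power of $\ln n$ suffices for nonnegative matrices. The third is whether linear order suffices for matrices with simple spectrum, since Theorem 3 relies on geometric multiplicities.
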